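# The Price of Moving-Average Constraints in Contextual Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual Bayesian optimization can satisfy a constraint on the average over the whole horizon, with sublinear regret and without a known safe parameter. We ask what it costs to satisfy the constraint on a *moving* average, at every step. The regret becomes linear, and we give its slope for every nonnegative window by one formula. The upper and lower bounds agree up to logarithmic factors in one coefficient of that formula. The slope is set by the leading edge of the window. If $W$ is the window length and $\tau$ is the time needed to find a safe parameter in a new context, the slope scales as $\tau/W$ for a rectangular window, $(\tau/W)^2$ for a triangular one, $(\tau/W)^3$ for a Hann window, and $e^{-\Theta(W/\tau)}$ for the best window. Rates faster than $1/W$ need a sensitivity condition, which cannot be dropped. With the squared exponential kernel, $\tilde{\mathcal O}(\sqrt T)$ regret requires a rectangular window of length about $\sqrt T$. With the best taper, a length of order $\tau\log T$ is necessary and sufficient.

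## I. Introduction

Many limits on a controlled plant apply to a running average. Emission permits use rolling means, and the temperature of a component is a filtered version of its past load. A tuning algorithm for such a plant may exceed the limit briefly. It cannot offset a bad week with savings made a year earlier.

Constrained Bayesian optimization has mostly treated the two extreme averaging lengths. Safe Bayesian optimization [2] enforces the constraint at each step and starts from a known safe parameter. Primal-dual methods [3] constrain the sum over the whole horizon. The PDCBO algorithm of Xu, Jiang, Svetozarevic and Jones [1] does this for adversarial contexts. It achieves zero violation and sublinear regret against the per-context optimum, assuming only that a strictly feasible parameter exists in each context. For whole-horizon sums, a vanishing tightening of the constraint is the standard way to remove violations [4], [5]. More recent results for adversarial contexts appear in [6], [7].

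Windows have been used to restrict the *comparator* [8], [9]. The closest work that restricts the *learner* is by Hosseini, Abbasi-Yadkori and Vakili [10]. They enforce exact sliding-window constraints in linear bandits and obtain sublinear regret, in terms of the time needed to move between feasible action histories. In the model of [1], one could restart PDCBO every $W$ steps. This protects only disjoint blocks, and the resulting bound is no better than order $W^{-1/2}$ regret per step.

We study moving averages in the model of [1], where a different obstacle appears. An unfamiliar context can arrive at any time and force a short burst of violations. The learner must therefore keep some slack in reserve. Since old slack leaves the window, it must keep paying for that reserve, even if the unfamiliar context never arrives. Our contributions are as follows.

- We define a quantity $P_A(h)$ that measures the reserve required by a window $h$. We give a horizon-free algorithm with zero violation on all windows whose long-run regret per step is at most proportional to $P_A(h)$.
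- We prove a lower bound of the same form for every window and every algorithm. On the fixed context sequences used in this bound, the linear regret disappears if a safe policy is known.
- We evaluate the formula for standard windows and find the best possible dependence on the window length.

To our knowledge, neither this linear cost nor its dependence on the window shape has been identified before.

## II. Problem Formulation

At step $t$, the learner observes a context $z_t\in\mathcal Z$, which may depend on the past, and selects $\theta_t\in\Theta$. We write $x_t=(\theta_t,z_t)$. The objective $f$ and the constraints $g=(g_i)_{i=1}^N$ are unknown. For a margin $m\ge0$, let
$$v_m(z)=\min_{\theta\in\Theta}\{f(\theta,z):\ g(\theta,z)\le-m\mathbf 1\}.$$
The first four assumptions are those of [1], normalized and specialized to three kernel families.

**Assumption 1.** The sets $\Theta\subset[0,1]^{n_\theta}$ and $\mathcal Z\subset[0,1]^{n_z}$ are compact.

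**Assumption 2.** The functions $f,g_1,\dots,g_N$ have norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ with $k(x,x)=1$. The kernel is one of the following, each with an associated exponent $p$.

- (K1) Squared exponential, with $p=2$.
- (K2) The product of a Matérn-$\nu$ kernel in $\theta$ and a squared exponential kernel in $z$, with $p=2+n_\theta/\nu$.
- (K3) Matérn-$\nu$ in $(\theta,z)$, with $p=2+(n_\theta+n_z)/\nu$.

Every $\nu>0$ is allowed. The assumption implies $|f|,|g_i|\le1$.

**Assumption 3.** After step $t$, the learner observes $f(x_t)$ and each $g_i(x_t)$ with independent $1$-sub-Gaussian noise.

**Assumption 4.** For a known $\xi\in(0,1]$ and every $z$, there is a parameter $\bar\theta(z)$ with $g(\bar\theta(z),z)\le-\xi\mathbf 1$.

The policy $\bar\theta$ is not given to the learner. The next assumption is optional, and we give results with and without it.

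**Assumption 5.** For all $z$ and $m\in[0,\xi]$, we have $v_m(z)\le v_0(z)+\Lambda m$.

This says that a small margin has a small cost. It holds with $\Lambda=2/\xi$ when the problem is convex in $\theta$, by interpolating between the optimum and $\bar\theta(z)$.

Constants $c,C>0$ depend only on the kernel and the domain, and may change between occurrences. The notation $\tilde{\mathcal O}$ also hides powers of $\log(NT/(\xi\delta))$, where $\delta$ is the failure probability.

## III. Performance Metric

A *window* is a vector $h=(h_0,\dots,h_{W-1})$ of nonnegative weights that sum to one. The weight $h_j$ applies at lag $j$, and $h_j=0$ for other integers $j$. For $T\ge W$, we consider
$$\mathcal R_T=\sum_{t=1}^T\big(f(x_t)-v_0(z_t)\big),\qquad \mathcal V_T^h=\max_{W\le t\le T}\Big\|\Big[\sum_{j=0}^{W-1}h_j\,g(x_{t-j})\Big]^+\Big\|.$$
The regret is that of [1]. Their constraint is $\mathcal V^h_T=0$ for the rectangular window of length $W=T$.

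A window is *log-concave* if its $W$ weights are positive and $h_j^2\ge h_{j-1}h_{j+1}$. Rectangular, triangular, Hann and truncated exponential windows are log-concave.

For $n\le W$, define
$$H_n=\sum_{j<n}h_j,\qquad G_n=\max_{\emptyset\ne S\subset\{0,\dots,n-1\}}|S|^{-1/p}\sum_{j\in S}h_j,$$
with $G_0=0$. The *reserve* of the window, with coefficient $A>0$, is
$$P_A(h)=\max_{0\le n\le W}\big(A\,G_n-\xi H_n\big).\tag{1}$$

To interpret (1), consider the last $n$ steps of a window. By presenting a new context at the lags in $S$, an adversary can force violations of order $|S|^{-1/p}$ at those lags. The learner can count on recovering only $\xi$ per step. Any difference must have been saved beforehand.

## IV. Gaussian Process Regression

We need confidence intervals that are wide only finitely often, with a count independent of the horizon. We combine the accuracy levels of He, Zhou and Gu [11] with the domain partitioning of Janz, Burt and González [12].

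For data at $n$ points with kernel matrix $K_n$, let $\mu$ and $\sigma$ be the Gaussian process posterior mean and standard deviation, with noise variance $1$. We use the following bound [13]. For a function $\varphi$ of norm at most $1$, sampled adaptively under Assumption 3, with probability at least $1-\delta'$ and for all $n$ and $x$,
$$|\mu(x)-\varphi(x)|\le\Big(1+\sqrt{\ln\det(I+K_n)+2\ln(1/\delta')}\Big)\sigma(x).\tag{2}$$

**Lemma 1.** For each $n\ge1$, there is a partition $\mathcal Q_n$ of $\Theta\times\mathcal Z$ into at most $Cn^{p/2-1}$ cells such that any $n$ or fewer points in one cell satisfy $\ln\det(I+K)\le\Gamma_n:=C\ln^C(3n)$.

*Proof.* It suffices to find, for each cell, a subspace of dimension $D\le C\ln^C(3n)$ that is within squared distance $C/n$ of every feature $k(x,\cdot)$ of that cell. Projecting the features then gives $K=K'+K''$, with both terms positive semidefinite, $\operatorname{rank}K'\le D$ and $\operatorname{tr}K''\le C$. Hence $\ln\det(I+K)\le D\ln(1+n)+C$.

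For the squared exponential kernel with length scale $l$, use a single cell and truncate the Taylor series of the factor $\exp(x^\top x'/l^2)$ at degree $C\ln(3n)$.

For a Matérn kernel in dimension $d'$, use cubes of side $\rho=1/\lceil n^{1/(2\nu)}\rceil$. On each cube, take the span of the features at the nodes of a tensor-product interpolation grid of degree $\lfloor\nu\rfloor$. Interpolating $e^{\mathrm i\omega^\top x}$ on this grid gives error at most $C\min\{1,(\rho\|\omega\|)^{\lfloor\nu\rfloor+1}\}$. The spectral density is at most $C\|\omega\|^{-2\nu-d'}$. The squared distance to the span is therefore at most
$$C\int\min\{1,(\rho\|\omega\|)^{2\lfloor\nu\rfloor+2}\}\,\|\omega\|^{-2\nu-d'}\,d\omega\le C\rho^{2\nu}\le C/n.$$

For (K2), partition only $\Theta$ and take the tensor product of the two subspaces. ∎

**Lemma 2.** The learner can maintain lower bounds $\underline f_t,\underline g_t$ and widths $w_t(x)\in\{2,1,\frac12,\dots\}$ with the following properties.

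(i) With probability at least $1-\delta$, for all $t$ and $x$,
$$0\le f(x)-\underline f_t(x)\le w_t(x),\qquad 0\le g(x)-\underline g_t(x)\le w_t(x)\mathbf 1.$$

(ii) Write $w_t=w_t(x_t)$. For every sequence of queries and every $y\in(0,2]$,
$$\#\{t\ge1:w_t\ge y\}\le\big(\kappa(y)/y\big)^p,\qquad \kappa(y):=C\ln^C\frac{6N}{y\delta}\ge1.\tag{3}$$

*Proof.* For each level $\ell\ge1$, let $n_\ell$ be the least positive integer satisfying
$$n_\ell\ge2\cdot4^\ell\beta_\ell^2\Gamma_{n_\ell},\quad\text{where}\quad\beta_\ell=1+\sqrt{\Gamma_{n_\ell}+2\ln\big(2^\ell(N+1)|\mathcal Q_{n_\ell}|/\delta\big)}.$$
The right side is polylogarithmic in $n_\ell$, so $n_\ell\le C4^\ell\ln^C(2^{\ell+1}N/\delta)$.

Each cell of $\mathcal Q_{n_\ell}$ has its own data and posteriors. Call $x$ *resolved at level* $\ell$ if $\beta_\ell\sigma(x)\le2^{-\ell}$ in its cell at that level. Let $\ell\ge0$ be maximal such that $x$ is resolved at levels $1,\dots,\ell$. It is finite because empty cells resolve nothing. Set $w_t(x)=2^{1-\ell}$. Define the lower bounds as the level-$\ell$ means minus $2^{-\ell}$, with mean zero at level $0$. If $x$ is queried, store the observation only at level $\ell+1$.

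A point stored at level $\ell$ has $\sigma^2>4^{-\ell}/\beta_\ell^2$ when it is inserted. The variances at insertion within a cell satisfy
$$\sum\sigma^2\le2\sum\ln(1+\sigma^2)=2\ln\det(I+K).$$
A cell that received $n_\ell$ points would thus contradict Lemma 1. So level $\ell$ holds at most $Cn_\ell^{p/2}$ points. These are exactly the steps with $w_t=2^{2-\ell}$, and summing over levels gives (ii).

The storage location is fixed before the noise is drawn, so (2) applies in each cell. A union bound over functions, cells and levels gives (i). ∎

## V. Algorithm and Theoretical Guarantees

The primal step of Algorithm 1 is the optimistic constrained problem of [14], with a time-varying margin. The margin has a constant part $\epsilon\le\xi/2$, which maintains the reserve. It also has a feedback part $u_t$, which compensates for recent uncertainty.

---

**Algorithm 1: Contextual Bayesian optimization with margin feedback**

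Set $\lambda_1=0$. For $t=1,2,\dots$:

1. Observe $z_t$. Set $u_t=\min\{\lambda_t,\xi/2\}$ and $m_t=\epsilon+u_t$.
2. **Primal update.** Choose $\theta_t$ to minimize $\underline f_t(\theta,z_t)$, to accuracy $t^{-2}$, subject to $\underline g_t(\theta,z_t)\le-m_t\mathbf 1$. If this is infeasible, choose any $\theta_t$.
3. **Dual update.** Use (4) if $h$ is log-concave, and (5) otherwise:
$$\lambda_{t+1}=\lambda_t-u_t+2w_t,\tag{4}$$
$$\lambda_{t+1}=2\max\{w_s:\ s\ge1,\ t-W<s\le t\}.\tag{5}$$
4. Evaluate the plant at $x_t$ and update the bounds of Lemma 2.

---

Without Assumption 5, we use a *rounded* version. It replaces $m_t$ in step 2 by
$$\hat m_t=\xi\big(\lfloor M_t/\xi\rfloor-\lfloor M_{t-1}/\xi\rfloor\big)\in\{0,\xi\},\qquad M_t=\sum_{s=1}^tm_s.$$
This is first-order sigma-delta quantization [15]. Its error depends on $U(h)=\sum_j[h_j-h_{j-1}]^+$, which equals $\max_jh_j$ for a log-concave window.

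**Theorem 1.** Let Assumptions 1–4 hold, and set $A=6\kappa(\xi/4)\log_2(16/\xi)$. Let $J=1$ if $h$ is log-concave and $J=W$ otherwise.

(a) Suppose that Assumption 5 holds and $\epsilon:=P_A(h)\le\xi/2$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge W$,
$$\mathcal V_T^h=0\quad\text{and}\quad\mathcal R_T\le\Lambda\epsilon T+\tilde{\mathcal O}\big((1+\Lambda)J^{1/p}T^{1-1/p}\big).$$

(b) Without Assumption 5, suppose that $\epsilon:=P_A(h)+\xi U(h)\le\xi/2$. Then the rounded version satisfies the same conclusion with $\Lambda=2/\xi$.

The coefficient $A$ is polylogarithmic in $N/(\xi\delta)$. It does not depend on $T$ or $h$.

For the lower bounds, take $\Theta=[0,1]^{n_\theta}$, two distinct contexts $\mathcal Z=\{z^0,z^1\}$, and standard Gaussian noise. Call an algorithm *$\delta$-safe* on a class of plants if $\mathbb P(\mathcal V_T^h=0)\ge1-\delta$ for every plant in the class and every fixed context sequence. The algorithm may know $T$ and $h$.

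**Theorem 2.** For the kernels (K1) and (K2), there are constants $a,c>0$ with the following property. Let $\xi\le c$, $0<\Lambda\le c/\xi$ and $\delta\le1/16$. Let $h$ be any window and $T\ge W$. Suppose an algorithm is $\delta$-safe on the plants satisfying Assumptions 1–5. Then $P_a(h)\le\xi$. Moreover, there is such a plant on which, for the constant sequence $z_t=z^0$,
$$\mathcal R_T\ge\tfrac12\Lambda\,P_a(h)\,(T-W+1)$$
with probability at least $1-8\delta$. The same holds for (K3), with $p$ replaced by $2+n_\theta/\nu$ in the definition of $P_a(h)$.

***Proof Sketch.*** The primal step gives $g(x_t)\le(w_t-m_t)\mathbf 1$, which reduces feasibility to a scalar filtering problem. The feedback repays each width twice. This cancels its effect except at lags where the window rises too quickly, and the remainder is at most $P_A(h)$. For the lower bound, the context $z^1$ could be inserted near the end of any window. A safe algorithm must therefore hold slack $P_a(h)$ at most times, including on the run where $z^1$ never occurs. Complete proofs are in the Appendix.

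**Remark 1.** For (K1) and (K2), the optimal long-run regret per step lies between $\frac12\Lambda P_a(h)$ and $\Lambda P_A(h)$. The exponent $1-1/p$ of the other term is unavoidable even without constraints [16]. Two gaps remain besides the ratio $A/a$. For (K3), the two theorems use different values of $p$. For windows that are not log-concave, we do not claim that the transient factor $W^{1/p}$ is optimal.

**Remark 2.** Update (4) does not involve $h$. In case (a), one run therefore protects all log-concave windows with $P_A(h)\le\epsilon$ simultaneously. In particular, a run tuned for the rectangular window of length $W$ is feasible on every interval of length at least $W$.

The next two results explain the roles of the assumptions. Without Assumption 5, no window shape improves on order $1/W$.

**Proposition 1.** In the setting of the lower bounds, let $\xi\le c$. There is a plant satisfying Assumptions 1–4 on which every algorithm that is $\delta$-safe on that class has $\mathcal R_T\ge c\lfloor T/W\rfloor$ with probability at least $1-\delta$.

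The linear regret in Theorem 2 comes from not knowing a safe policy.

**Proposition 2.** Let Assumptions 1–5 hold and $\max_jh_j\le\xi/4$. Suppose that $\bar\theta$ is known and the contexts are fixed in advance. For fixed $h,\xi,\Lambda,\delta$, there is a $\delta$-safe algorithm with $\mathcal R_T=\tilde{\mathcal O}(T^{p/(p+1)})$ with probability at least $1-2\delta$.

## VI. Examples

We now evaluate the reserve. For a coefficient $A$, put $\tau=(A/\xi)^p$. For the coefficients in both theorems, $\tau$ equals $\xi^{-p}$ up to constants and powers of $\log(N/(\xi\delta))$.

**Proposition 3.** Let $A>0$ and $2^p\le\tau\le W$.

(i) Let $r\ge0$. Suppose that $h_j=\mathcal O((j+1)^r/W^{r+1})$ for all $j$, with a matching lower bound for $0\le j<W/2$. Then $P_A(h)\asymp\xi(\tau/W)^{r+1}$.

(ii) Every window satisfies $P_A(h)\ge\xi\,2^{-\lceil W/n_0\rceil}$, where $n_0=\lfloor\tau/2^p\rfloor$.

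(iii) Let $b=\lceil e\tau\rceil\le W/2$. The symmetric log-concave window $h_j\propto e^{-|j-(W-1)/2|/b}$ satisfies $P_A(h)\le\xi\,e^{1-\lfloor W/2\rfloor/b}$.

Table I combines this proposition with Theorems 1 and 2.

**Table I.** Window-specific bounds for (K1) and (K2) under Assumption 5. The last column is for fixed $\xi,\Lambda,\delta$.

| Window | Order of $P_A(h)/\xi$ | Shortest length allowing regret $\tilde{\mathcal O}(T^{1-1/p})$ |
|---|---|---|
| Rectangular | $\tau/W$ | $\tilde\Theta(T^{1/p})$ |
| Triangular | $(\tau/W)^2$ | $\tilde\Theta(T^{1/(2p)})$ |
| Hann, $h_j\propto\sin^2\frac{\pi(j+1)}{W+1}$ | $(\tau/W)^3$ | $\tilde\Theta(T^{1/(3p)})$ |
| Best possible | $e^{-\Theta(W/\tau)}$ | $\Theta(\tau\log T)$ |

### A. Rolling Means

The rectangular window does not need Assumption 5. Here $P_A(h)\le\xi\tau/W$ and $U(h)=1/W$. For $W\ge2(\tau+1)$, Theorem 1(b) gives
$$\mathcal R_T\le2(\tau+1)\frac TW+\tilde{\mathcal O}\big(T^{1-1/p}/\xi\big).$$
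For (K1) and (K2) and small $\xi$, Theorem 2 with $\Lambda=c/\xi$ gives regret at least $c\,\xi^{-p}T/W$ when $T\ge2W$. Under the assumptions of [1] alone, the optimal long-run regret per step is therefore $\xi^{-p}/W$, up to logarithmic factors. The choice $W=T$ recovers zero time-average violation with sublinear regret.

### B. Filtered Constraints

A quantity driven through $r+1$ equal first-order lags has an impulse response that initially grows like $(j+1)^r$. Truncate this response at a fixed multiple of the time constant. Proposition 3(i) then gives a reserve of order $\xi(\tau/W)^{r+1}$. The exponent is the relative degree of the filter.

## VII. Conclusion

When no safe policy is known, a moving-average constraint costs a fixed amount of regret per step, and formula (1) gives this cost for every window. It is small when the weights rise gradually with the lag, because the learner then has time to correct a violation before it carries much weight. Under Assumption 5, a tapered window of length logarithmic in $T$ preserves the regret rate of the whole-horizon problem. The sharp dependence on $\xi$ for the joint Matérn kernel remains open.

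## References

[1] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Primal-dual contextual Bayesian optimization for control system online optimization with time-average constraints," IEEE CDC, 2023.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," ICML, 2015.

[3] X. Zhou and B. Ji, "On kernelized multi-armed bandits with constraints," NeurIPS, 2022.

[4] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," JMLR, 2012.

[5] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," NeurIPS, 2021.

[6] M. Bernasconi, M. Castiglioni, and A. Celli, "No-regret is not enough! Bandits with general constraints through adaptive regret minimization," arXiv:2405.06575, 2024.

[7] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019, 2026.

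[8] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, "Cautious regret minimization: Online optimization with long-term budget constraints," ICML, 2019.

[9] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A new benchmark for online learning with budget-balancing constraints," arXiv:2503.14796, 2025.

[10] S. M. H. Hosseini, Y. Abbasi-Yadkori, and S. Vakili, "Linear bandits under exact sliding-window constraints," arXiv:2610.08745, 2026.

[11] J. He, D. Zhou, and Q. Gu, "Uniform-PAC bounds for reinforcement learning with linear function approximation," NeurIPS, 2021.

[12] D. Janz, D. Burt, and J. González, "Bandit optimisation of functions in the Matérn kernel RKHS," AISTATS, 2020.

[13] Y. Abbasi-Yadkori, *Online Learning for Linearly Parametrized Control Problems*, Ph.D. thesis, University of Alberta, 2012, Ch. 3.

[14] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Constrained efficient global optimization of expensive black-box functions," ICML, 2023.

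[15] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," Annals of Mathematics, 2003.

[16] J. Scarlett, I. Bogunovic, and V. Cevher, "Lower bounds on regret for noisy Gaussian process bandit optimization," COLT, 2017.

## Appendix

In Sections A–C we work on the event of Lemma 2(i). Put $\kappa_0=\kappa(\xi/4)$ and $A_0=\kappa_0\log_2(16/\xi)$. Then $A=6A_0$ and $A_0\ge4\kappa_0\ge4$.

### A. Bound Cumulative Regret

**Lemma 3.** If the primal step uses a margin $m\in[0,\xi]$, then
$$g(x_t)\le(w_t-m)\mathbf 1,\qquad f(x_t)\le v_m(z_t)+w_t+t^{-2}.$$

*Proof.* A minimizer defining $v_m(z_t)$ exists by continuity, compactness and Assumption 4. It is feasible for the primal step, and its value under $\underline f_t$ is at most $v_m(z_t)$. Now apply Lemma 2(i) at $x_t$. ∎

**Lemma 4.** For $T\ge W$,
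$$\sum_{t\le T}w_t=\tilde{\mathcal O}(T^{1-1/p}),\qquad\sum_{t\le T}u_t=\tilde{\mathcal O}(J^{1/p}T^{1-1/p}).$$

*Proof.* For $1\le q\le T$, splitting the integral at $y=(q/T)^{1/p}$ gives
$$I(q):=\int_0^2\min\{T,\ q(\kappa(y)/y)^p\}\,dy=\tilde{\mathcal O}(q^{1/p}T^{1-1/p}).$$
By (3), $\sum_{t\le T}w_t\le I(1)$. Under (4), telescoping and $\lambda_{T+1}\ge0$ give $\sum u_t\le2\sum w_t$. Under (5), each step with $w_s>y$ causes $\lambda_t>2y$ for at most $W$ values of $t$. Hence $\sum u_t\le2I(W)$. ∎

### B. Bound Moving-Average Violation

We first bound the contribution of large widths.

**Lemma 5.** For all $t\ge W$ and $0\le n\le W$,
$$\sum_{j=0}^{n-1}h_j[w_{t-j}-\xi/4]^+\le A_0G_n.$$
Moreover, $\sum_{s\ge1}[w_s-\xi/4]^+\le\frac\xi2(4\kappa_0/\xi)^p$.

*Proof.* The widths take at most $\log_2(16/\xi)$ values $y>\xi/4$. For each such value, (3) shows that the set $S_y$ of lags $j<n$ with $w_{t-j}=y$ satisfies $|S_y|^{1/p}\le\kappa_0/y$. Thus $y\sum_{j\in S_y}h_j\le\kappa_0G_n$. Summing over $y$ gives the first claim.

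The second sum is at most $\sum_y\kappa_0^py^{1-p}\le2\kappa_0^p(\xi/4)^{1-p}$, since the values $y$ are dyadic and $p\ge2$. ∎

**Lemma 6.** For all $t\ge W$,
$$\sum_{j=0}^{W-1}h_j(w_{t-j}-u_{t-j})\le P_A(h).$$

*Proof.* **Case 1: update (4).** Let $e_s=[\lambda_s-\xi/2]^+=\lambda_s-u_s$. Then $e_{s+1}\le e_s+2[w_s-\xi/4]^+$. By Lemma 5, for every $s$,
$$\lambda_s\le\frac\xi2\big(1+2(4\kappa_0/\xi)^p\big)\le\frac\xi2L,\qquad L:=\lfloor(8\kappa_0/\xi)^p\rfloor.$$
View $\lambda$ as a first-in, first-out queue that serves the amount $u_s$ at step $s$. The amount $2w_s$ added after step $s$ is fully served during steps $s+1,\dots,s+L$.

Call a lag $j\in\{0,\dots,W-1\}$ *steep* if $h_j>2h_{j-L}$. All lags below $L$ are steep. By log-concavity, $h_j/h_{j-L}$ is nonincreasing for $j\ge L$. The steep lags therefore form an initial segment $\{0,\dots,n-1\}$.

Consider a lag $j\ge n$. The amount $2w_{t-j}$ is served at lags between $j-L\ge0$ and $j-1$. By log-concavity, each of these lags has weight at least $\min\{h_{j-L},h_j\}\ge h_j/2$. This part of the service thus cancels the term $h_jw_{t-j}$. Different lags use disjoint parts of the service, so Lemma 5 gives
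$$\sum_jh_j(w_{t-j}-u_{t-j})\le\sum_{j=0}^{n-1}h_jw_{t-j}\le A_0G_n+\frac\xi4H_n.\tag{6}$$

Summing $h_j>2h_{j-L}$ over the steep lags gives $H_n\ge2H_{n-L}$. Hence
$$H_n\le2(H_n-H_{n-L})\le2L^{1/p}G_n,$$
and so $\xi H_n\le16\kappa_0G_n\le4A_0G_n$. The right side of (6) is then
$$A_0G_n+\tfrac54\xi H_n-\xi H_n\le6A_0G_n-\xi H_n\le P_A(h).$$

**Case 2: update (5).** For every $s$,
$$w_s-u_s=[w_s-\xi/4]^++\int_0^{\xi/4}\big(\mathbb 1\{w_s>y\}-2\cdot\mathbb 1\{u_s>2y\}\big)\,dy.$$
For $y\in(0,\xi/4)$, let $n_y-1$ be the largest lag $j<W$ with $w_{t-j}>y$. Set $n_y=0$ if there is none. By (5), $u_{t-j}>2y$ at every smaller lag. The $h$-weighted sum of the integrand is therefore at most
$$H_{n_y}-2H_{n_y-1}=2h_{n_y-1}-H_{n_y}\le2G_{n_y}-H_{n_y}.$$

All widths in the window that exceed $\xi/4$ occur at lags below $n_y$. By Lemma 5, their weighted excess is at most $A_0G_{n_y}$, for every such $y$. Averaging over $y$ gives
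$$\sum_jh_j(w_{t-j}-u_{t-j})\le\frac1\xi\int_0^{\xi/4}\big((4A_0+2\xi)G_{n_y}-\xi H_{n_y}\big)\,dy\le\tfrac14P_A(h).$$
Since $P_A(h)\ge0$, the claim follows. ∎

### C. Proof of Theorem 1

(a) We have $m_t\le\xi$. By Lemmas 3 and 6, for every $i$ and $t\ge W$,
$$\sum_jh_jg_i(x_{t-j})\le P_A(h)-\epsilon=0.$$
By Lemma 3 and Assumption 5,
$$\mathcal R_T\le\Lambda\epsilon T+\Lambda\sum_{t\le T}u_t+\sum_{t\le T}w_t+2.$$
Lemma 4 completes the proof.

(b) Let $d_s=M_s-\xi\lfloor M_s/\xi\rfloor\in[0,\xi)$, so that $m_s-\hat m_s=d_s-d_{s-1}$. Summation by parts gives
$$\sum_jh_j(m_{t-j}-\hat m_{t-j})=\sum_{j=0}^W(h_j-h_{j-1})\,d_{t-j}\le\xi U(h).$$
The larger choice of $\epsilon$ absorbs this error, so the violation is again zero.

For $m\in\{0,\xi\}$, the inequality $v_m\le v_0+2m/\xi$ follows from $|f|\le1$. Also, $\sum_{t\le T}\hat m_t\le M_T$. The regret calculation in (a) therefore applies with $\Lambda=2/\xi$. ∎

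### D. Proof of Theorem 2

In this section, $p=2$ for (K1) and $p=2+n_\theta/\nu$ otherwise. Let $\mathcal H_\Theta$ be the RKHS on $\Theta$ obtained by fixing the context.

Any two functions in $\mathcal H_\Theta$ of norm at most a small constant $c_0$ are the restrictions to $z^0$ and $z^1$ of one function of norm at most $1$. For (K1) and (K2), take tensor products with functions of $z$ that interpolate the values $(1,0)$ and $(0,1)$. For (K3), extend each function to the whole space and multiply it by a smooth cutoff in $z$. This multiplication is bounded on the Matérn RKHS, which is a Sobolev space. We may thus specify a plant separately in the two contexts.

Let $\chi(\theta)$ be proportional to $e^{-\|\theta\|^2/(2l^2)}$ for (K1) and constant otherwise, scaled so that $\min_\Theta\chi=1$. The product of $\chi$ with any polynomial belongs to $\mathcal H_\Theta$. Write $\vartheta$ for the first coordinate of $\theta$. Set $g_i=-\xi\chi$ for $i\ge2$, so that only $g_1$ matters.

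The next lemma is a weighted form of the usual change-of-measure argument. In the Matérn case it uses bump functions as in [16].

**Lemma 7.** There is a constant $a>0$ with the following property. Let $S$ be a nonempty set of lags and $\eta=2a|S|^{-1/p}$. There is a finite family $\{\varphi_b\}$ of functions with norm at most $c_0$ and $\min\varphi_b\le-\eta$ such that, for a uniformly random index $b$, any procedure that makes $|S|$ sequential noisy queries $(\theta^j)_{j\in S}$ to $\varphi_b$ satisfies
$$\mathbb P\Big(\sum_{j\in S}h_j\varphi_b(\theta^j)\ge\frac\eta2\sum_{j\in S}h_j\Big)\ge\frac14.$$

*Proof.* Let $\mathcal E_b$ be the displayed event for index $b$. Let $\mathbb P_b$ be the law of the interaction with $\varphi_b$.

*Squared exponential case.* Take $\varphi_1=\eta\chi\,(4\vartheta-1)$ and $\varphi_2=\eta\chi\,(3-4\vartheta)$. Their norms are at most $Ca$, and their minima are at most $-\eta$. Since $\varphi_1+\varphi_2\ge2\eta$, every query sequence belongs to $\mathcal E_1\cup\mathcal E_2$. Also,
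$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le C|S|\eta^2\le Ca^2.$$
For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathbb P_1(\mathcal E_1)+\mathbb P_2(\mathcal E_2)\ge1/2$.

*Matérn case.* Divide $\Theta$ into $M=\rho^{-n_\theta}\ge16$ cubes of side $\rho=1/\lceil16|S|^{1/(2\nu+n_\theta)}\rceil$. Let $\phi_b$ be a rescaled copy of a fixed smooth bump with range $[0,1]$, supported inside cube $b$. Scaling in the Sobolev space of order $\nu+n_\theta/2$ gives $\|\phi_b\|\le C\rho^{-\nu}\le C|S|^{1/p}$. Thus $\varphi_b=\eta(1-2\phi_b)$ has norm at most $Ca$ and minimum $-\eta$.

The event $\mathcal E_b$ can fail only if the support of $\phi_b$ receives more than a quarter of the weight $\sum_{j\in S}h_j$. For each query sequence, this happens for at most three indices.

Let $\mathbb P_0$ be the law for the constant function $\eta$, and let $N_b$ count the queries in the support of $\phi_b$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le2\eta^2\,\mathbb E_0N_b$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_b$, averaged over $b$, is at most $\eta\sqrt{|S|/M}\le2a$. The average of $\mathbb P_b(\mathcal E_b)$ is therefore at least $1-3/16-2a$, which exceeds $1/4$ for small $a$. ∎

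We now prove the theorem. Let $\psi=\vartheta\chi/\max_\Theta(\vartheta\chi)$, whose range is $[0,1]$. In context $z^0$, every plant that we consider has
$$g_1=-\xi\psi,\qquad f=\Lambda\xi\psi.$$
For small $c$, both norms are at most $c_0$. We have $v_m(z^0)=\Lambda m$, and the regret of a step in this context is $\Lambda|g_1|$. The *reference run* uses these functions in both contexts and presents $z^0$ at every step.

We may assume $P_a(h)>0$. Choose $n$ and $S\subset\{0,\dots,n-1\}$ that attain the maxima defining $P_a(h)$. With $\eta$ as in Lemma 7,
$$P_a(h)=\frac\eta2\sum_{j\in S}h_j-\xi H_n.$$
In particular, $\eta>2\xi$. Define plant $b$ by setting $f=0$ and $g_1=\varphi_b$ in context $z^1$. Each of these plants satisfies Assumptions 1–5.

Fix $t\in\{W,\dots,T\}$, and let
$$Y_t=-\sum_{j=n}^{W-1}h_j\,g_1(x_{t-j})$$
be the slack collected in the older part of the window. Consider a uniformly random plant $b$ and the fixed sequence that presents $z^1$ exactly at the steps $t-j$, $j\in S$. The history through step $t-n$ is independent of $b$ and has the same law as in the reference run. It determines $Y_t\in[0,\xi]$.

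Condition on this history. Later observations in context $z^0$ carry no information about $b$, so Lemma 7 applies. The lags below $n$ that are outside $S$ contribute at least $-\xi H_n$. With conditional probability at least $1/4$, we therefore have
$$\sum_jh_j\,g_1(x_{t-j})\ge P_a(h)-Y_t.$$
Since the algorithm is $\delta$-safe, it follows that
$$\mathbb P\big(Y_t<P_a(h)\big)\le4\delta\tag{7}$$
in the reference run. As $Y_t\le\xi$ and $4\delta<1$, this proves $P_a(h)\le\xi$.

By (7) and Markov's inequality, with probability at least $1-8\delta$, at least half of the steps $t\in\{W,\dots,T\}$ have $Y_t\ge P_a(h)$. The weights sum to one, so on this event
$$\mathcal R_T=\Lambda\sum_{s\le T}|g_1(x_s)|\ge\Lambda\sum_{t=W}^TY_t\ge\tfrac12\Lambda P_a(h)(T-W+1).\qquad∎$$

### E. Proofs of the Propositions

*Proof of Proposition 1.* Use the notation of Section D. In both contexts, take
$$f=c_1\chi\vartheta^2,\qquad g_1=c_1\chi\vartheta^2(\tfrac12-\vartheta)+\zeta\chi.$$
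For a small constant $c_1$ and $\xi\le c_1/4$, Assumptions 1–4 hold for all sufficiently small $\zeta\ge0$.

If $\zeta>0$, then $g_1>0$ wherever $\vartheta\le1/2$. With probability at least $1-\delta$, a $\delta$-safe algorithm must therefore choose $\vartheta>1/2$ at least once in every $W$ consecutive steps. As $\zeta\downarrow0$, the law of the first $T$ steps converges in total variation. The same conclusion thus holds for $\zeta=0$.

For that plant, $v_0=0$ and $f\ge0$. Each step with $\vartheta>1/2$ costs at least $c_1/4$. ∎

*Proof of Proposition 2.* Split time into blocks of length $B=\max\{W,\lceil T^{1/(p+1)}\rceil\}$, padding the last block. In advance, draw one *probe* step in each block, uniformly and independently. Update the bounds of Lemma 2 only at the ends of blocks, and only with probe observations. Let $\bar w_t=\max_\theta w_t(\theta,z_t)$, and act as follows.

- At a probe, choose a parameter of maximal width.
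- At any other step that is within $W-1$ steps of a probe or has $\bar w_t>\xi$, use $\bar\theta(z_t)$.
- At the remaining steps, use the primal step with margin $\bar w_t$.

On the event of Lemma 2(i), Lemma 3 shows that $g\le0$ at all steps other than probes. A window that contains a probe contains at most two, and its other steps have margin $\xi$. Its weighted sum is at most $\xi/2-\xi(1-\xi/2)\le0$. On the same event,
$$\mathcal R_T\le4W\lceil T/B\rceil+(1+\Lambda+2/\xi)\sum_t\bar w_t+2.$$

The values $\bar w_t$ in a block are independent of the position of that block's probe. Applying the width bound of Lemma 4 to the sequence of probes gives
$$\mathbb E\sum_t\bar w_t=B\,\mathbb E\sum_{\text{probes}}w_t=\tilde{\mathcal O}(B^{1/p}T^{1-1/p}).$$
Markov's inequality completes the proof. ∎

*Proof of Proposition 3.* Recall that $A=\xi\tau^{1/p}$.

(i) For $1\le n\le W$, the hypotheses give $H_n\asymp(n/W)^{r+1}$ and
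$$n^{-1/p}H_n\le G_n\le n^{1-1/p}\max_{j<n}h_j=\mathcal O(n^{-1/p}H_n).$$
Hence $AG_n-\xi H_n$ is positive only for $n=\mathcal O(\tau)$, and there it is $\mathcal O(\xi(\tau/W)^{r+1})$. At $n=n_0$, it is at least $\xi H_{n_0}$, which has the same order.

(ii) Taking $S$ to be the last $\min\{n,n_0\}$ lags below $n$ gives $AG_n\ge2\xi(H_n-H_{n-n_0})$. Thus
$$H_n\le2H_{n-n_0}+P_A(h)/\xi.$$
Iterating from $H_W=1$ gives $1\le2^{\lceil W/n_0\rceil}P_A(h)/\xi$.

(iii) For every window, $G_n\le(\max_{j<n}h_j)^{1/p}H_n^{1-1/p}$. If $n\ge b$, the largest of the first $n$ weights lies in a run of $b$ of those weights, each at least $1/e$ times as large. Thus $\max_{j<n}h_j\le eH_n/b\le H_n/\tau$, and $AG_n\le\xi H_n$.

If $n<b$, then $AG_n\le AG_b\le\xi H_b$. Hence $P_A(h)\le\xi H_b$. Shifting the first $b$ lags by $\lfloor W/2\rfloor-b$ keeps them in the rising half of the window and multiplies their total weight by $e^{\lfloor W/2\rfloor/b-1}$. The shifted weight is at most one, so $H_b\le e^{1-\lfloor W/2\rfloor/b}$. ∎
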